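# Comparison-based algorithms are optimal among randomized algorithms when the randomness is discrete or the problem is regular

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gelly, Ruette and Teytaud proved that, on a set of fitness functions stable by increasing transformations, a deterministic optimization algorithm can be replaced without loss by a comparison-based one. For randomized algorithms, such a reduction was known on finite domains. This paper treats infinite and continuous domains. With the same number of evaluations and an arbitrarily small loss, a comparison-based algorithm can replace (i) every algorithm with discrete randomness, on any domain and any stable set of functions, and (ii) every randomized algorithm, when the problem is regular. Regular problems include smooth strongly convex functions on a ball, in the worst case, and continuous random functions without ties on a compact domain, on average. Some hypothesis is necessary: on a suitable stable set, four evaluations locate the optimum with high probability, while no finite budget lets a comparison-based algorithm guarantee a success probability above $1/2$.

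**Keywords**

Theory, robust optimization, randomized algorithms, comparison-based algorithms, black-box complexity.

## 1 Introduction

Evolutionary algorithms commonly discard fitness values and keep only their ranking. The robustness theorem of Gelly, Ruette and Teytaud [5] justifies this choice, but only against deterministic competitors. We ask whether it remains justified against randomized ones.

We begin with the notation, then review what is known for deterministic and for randomized algorithms, and finally summarize the results.

### Definitions and notations

An *algorithm* on a domain $D$ draws a random seed $\omega$. Given a fitness function $f:D\to\mathbb R$, it computes
$$(x_n,x'_n)=Opt(\omega,y_1,\dots,y_{n-1}),\qquad y_n=f(x_n).$$
It visits $x_n$, receives the *answer* $y_n$, and suggests $(Opt_f)_n=x'_n$. For a fixed budget $N$, the *run* is $Opt_f=(x_n,x'_n)_{n\le N}$. We write $x^*(f)$ for the minimizer of $f$ when it is unique.

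The *ranking* of a list $(z_i)$ is the array $(\mathrm{sign}(z_i-z_k))_{i,k}$. An algorithm is *comparison-based* if, for each seed, it depends on the past answers only through their ranking.

Let $G$ be the set of strictly increasing maps $\mathbb R\to\mathbb R$, and $G^\infty\subset G$ the set of $C^\infty$ maps with positive derivative. A set $F$ of functions is *stable* if $g\circ f\in F$ for all $f\in F$ and $g\in G^\infty$. We use $\psi(z)=\frac12+\frac1\pi\arctan z$, which lies in $G^\infty$ and takes values in $(0,1)$.

Finally, $[M]=\{1,\dots,M\}$, and $d_{TV}(X,Y)=\sup_E|P(X\in E)-P(Y\in E)|$ is the total variation distance.

### The deterministic case

Theorem 1 of [5] says that if a deterministic algorithm satisfies $\|(Opt_f)_N-x^*(f)\|\le\epsilon$ on a set $F$ closed under increasing transformations, then so does a comparison-based one. The proof gives the algorithm artificial answers computed from the ranking. It then finds a map $g$ for which these answers are the true values of $g\circ f$.

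For a randomized algorithm, the natural guarantee is
$$\forall f\in F,\qquad P\big(\|(Opt_f)_N-x^*(f)\|>\epsilon\big)\le\delta. \tag{1}$$
The same proof now yields a map $g$ that depends on the seed, and Equation (1) does not control a function chosen after the seed. Doerr and Winzen [2, Section 3] describe this obstacle. They ask whether the ranking-based black-box complexity of a class of functions on $\{0,1\}^d$ equals the unrestricted complexity of its closure under $G$.

### The randomized case

Moran, Snir and Manber [9] used Ramsey's theorem to make decision trees depend only on the order of their inputs. Fischer [3] did so for adaptive randomized property testers; see also [1]. Gravin, Sun and Tang [7] obtained a reduction for online problems from random increasing sequences whose subsequences of equal length are almost indistinguishable. Jakobsen [8] had constructed such sequences earlier.

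All these reductions concern a finite list of unknown numbers. On an infinite domain, the next visited point can be an arbitrary function of the real numbers already seen, and no finite list contains all the values that might be requested.

On continuous domains, [6, 10, 11] design particular comparison-based methods and bound their cost up to constant or logarithmic factors. We know of no earlier reduction for randomized algorithms on such domains that preserves the number of evaluations.

### Overview of the paper

Section 2 extends the theorem of [5] to algorithms with discrete randomness, with no new assumption on $D$ or $F$ (Theorem 1).

Section 3 allows arbitrary randomness. Theorem 2 treats distributions of fitness functions, with a transformation $g$ that is independent of the fitness function as well as of the seed. Theorem 3 deduces worst-case optimality on convex domains.

Section 4 shows that the theorem of [5] is false for randomized algorithms if neither the randomness nor the problem is restricted (Theorem 4).

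The only non-textbook result we use is the existence of the random sequences of [7, 8].

## 2 Robustness results for algorithms with discrete randomness

In this section $D$ is any set, and functions on $D$ need not be measurable.

**Notations.** An algorithm is *discrete* if it has the following form. At step $n$, it draws a positive integer $k_n$ with probability $p_n(k_n\mid k_1,y_1,\dots,k_{n-1},y_{n-1})$. It then computes $(x_n,x'_n)$ as an arbitrary function of $k_1,\dots,k_n$ and $y_1,\dots,y_{n-1}$. For each $n$, we require that $\sum_{k>b}p_n(k\mid\cdot)\to0$ as $b\to\infty$, uniformly in the past.

This covers algorithms that use exact real arithmetic and a bounded number of random bits per step. It also covers fitness-proportional or Metropolis selection among a bounded number of candidates, and every algorithm on a finite domain.

We need two tools. The first is an integer form of the midpoint construction of [5]. The *marks* $a_1,\dots,a_n$ of a real list $z_1,\dots,z_n$ are defined in order:

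- If $z_i=z_k$ for some $k<i$, then $a_i=a_k$.
- Otherwise, $a_i$ is the average of the marks of the nearest earlier values below and above $z_i$. A missing lower mark counts as $0$, and a missing upper mark as $2^n$.

By induction, $a_i$ is a multiple of $2^{n-i}$ in $[2^n-1]$, and the marks have the same ranking as the values. Once the length $n$ is fixed, $a_i$ depends only on the ranking of $z_1,\dots,z_i$.

The second tool is a *ruler*, by which we mean a random strictly increasing map $h:[M]\to\mathbb R$.

**Fact** ([8, Corollary 17]; [7, Lemma 2.4]). *For every $M$ and $\alpha>0$, there is a ruler $h$ on $[M]$, with positive integer values and finitely many outcomes, such that $d_{TV}(h(I),h(I'))\le\alpha$ for all subsets $I,I'\subset[M]$ of equal size.*

We will read rulers adaptively. A *reading rule* is a map $\mu:\mathbb R^n\to[M]^n$ such that, for some fixed ordering of the $n$ coordinates, each $\mu_i(y)$ depends only on the coordinates of $y$ that precede $i$. Its *reading* is the unique solution $Y$ of the equations $Y_i=h(\mu_i(Y))$, $i\in[n]$. Two rules are *similar* if $\mu(y)$ and $\mu'(y)$ have the same ranking for every $y$. Similar rules may use different orderings of the coordinates.

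**Lemma: similar rules give close readings.** *For all $M$, $n$ and $\alpha>0$, there is a ruler $h$ on $[M]$, with positive integer values and finitely many outcomes, such that the readings of any two similar rules satisfy $d_{TV}(Y,Y')\le\alpha$. For measurable rules, the same holds for the blurred ruler $m\mapsto h(m)+U_m$, where the $U_m$ are uniform on $[0,1)$ and independent of each other and of $h$.*

**Proof.** Apply the Fact with $\alpha'=\alpha/M^{2n}$. For $m\in[M]^n$, write $h(m)=(h(m_i))_{i\le n}$. This vector is determined by the set of its entries and the ranking of $m$. Hence $d_{TV}(h(m),h(m'))\le\alpha'$ whenever $m$ and $m'$ have the same ranking. Adding an independent uniform variable to each distinct entry preserves this bound, so it also holds for the blurred ruler.

Partition $\mathbb R^n$ according to the value $(m,m')$ of $(\mu(y),\mu'(y))$. Let $E$ be contained in one part. By uniqueness of the reading, $Y\in E$ if and only if $h(m)\in E$, and $Y'\in E$ if and only if $h(m')\in E$. The probabilities of these events differ by at most $\alpha'$, and there are at most $M^{2n}$ parts. □

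**Theorem 1: Optimality of comparisons for discrete randomness.** *Let $Opt$ be a discrete algorithm on any domain $D$, let $N\ge1$ and let $\eta>0$. There is a discrete comparison-based algorithm $Opt'$ with the following property. For every $f:D\to\mathbb R$, there is a random $g\in G^\infty$, with finitely many outcomes and independent of the seed of $Opt$, such that*
$$d_{TV}\big(Opt'_f,\;Opt_{g\circ f}\big)\le\eta. \tag{2}$$
*In particular, if $Opt$ satisfies Equation (1) on a stable set $F$, then $Opt'$ satisfies it with the same $N$, the same $\epsilon$, and $\delta+\eta$ in place of $\delta$. If $\delta=0$, it satisfies it with $\delta=0$.*

**Proof.**

*Step 1: We reduce to finitely many deterministic algorithms.* Choose $b$ such that $\sum_{k>b}p_n(k\mid\cdot)\le\eta/(2N)$ for all $n\le N$ and all pasts. Put $K=b^N$.

For $\mathbf k=(k_1,\dots,k_N)$, let $Opt^{\mathbf k}$ be the deterministic algorithm obtained by fixing the draws. Fix a set $E$ of runs. For $y\in\mathbb R^N$, define
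$$\Phi_{\mathbf k}(y)=\prod_{n\le N}p_n(k_n\mid k_1,y_1,\dots,k_{n-1},y_{n-1})$$
if the run of $Opt^{\mathbf k}$ with answers $y$ belongs to $E$, and $\Phi_{\mathbf k}(y)=0$ otherwise. Thus $0\le\Phi_{\mathbf k}\le1$.

Suppose that the $n$-th answer is a fixed function of $x_1,\dots,x_n$, and let $y^{\mathbf k}$ be the answers that $Opt^{\mathbf k}$ then receives. Some draw exceeds $b$ with probability at most $\eta/2$, so
$$0\le P(\text{run}\in E)-\sum_{\mathbf k\in[b]^N}\Phi_{\mathbf k}(y^{\mathbf k})\le\eta/2. \tag{3}$$

*Step 2: We define $Opt'$.* Take the unblurred ruler of the Lemma with $n=KN$, $M=2^{KN}$ and $\alpha=\eta/(2K)$. The algorithm $Opt'$ draws $h$ and runs $Opt$. At step $i$ it gives $Opt$ the answer $h(a_i)$, where $a_1,\dots,a_i$ are the marks of $f(x_1),\dots,f(x_i)$, regarded as the beginning of a list of length $KN$. This algorithm is discrete and comparison-based, and its definition does not involve $F$.

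*Step 3: We define $g$.* Fix $f$ and draw a ruler $h$ independently of the seed. Run the $K$ algorithms $Opt^{\mathbf k}$, $\mathbf k\in[b]^N$, one after the other. Keep a single list of the values of $f$ at all the points they visit. Answer each visit by $h(a)$, where $a$ is the mark of the visited value in this common list. Let $Y=(Y^{\mathbf k})_{\mathbf k}\in\mathbb R^{KN}$ be the answers.

The answers have the same ranking as the $KN$ values. Hence some $g\in G^\infty$ maps each value to its answer: take an affine map of small positive slope and add finitely many smooth nondecreasing steps. Choose one such $g$ for each outcome of $h$. By induction on the steps, each $Opt^{\mathbf k}$ receives exactly the answers $Y^{\mathbf k}$ when it is run on $g\circ f$.

*Step 4: We show that the order of the $K$ algorithms hardly matters.* Any array $y\in\mathbb R^{KN}$ of answers determines the points visited by each $Opt^{\mathbf k}$. It therefore determines their values under $f$, and their marks $\mu(y)$. The map $\mu$ is a reading rule, and $Y$ is its reading.

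Fix $\mathbf k$, and change the order so that $Opt^{\mathbf k}$ runs first. This gives another reading rule $\mu'$. It is similar to $\mu$, because $\mu(y)$ and $\mu'(y)$ both have the ranking of the same array of values. Let $\tilde Y^{\mathbf k}$ be the answers received by $Opt^{\mathbf k}$ in the new order. The Lemma gives
$$\big|\mathbb E\,\Phi_{\mathbf k}(Y^{\mathbf k})-\mathbb E\,\Phi_{\mathbf k}(\tilde Y^{\mathbf k})\big|\le\eta/(2K).$$

Since $Opt^{\mathbf k}$ runs first, $\tilde Y^{\mathbf k}$ is the list of answers that Step 2 gives it. Apply Equation (3), conditionally on $h$, both to $Opt_{g\circ f}$ and to $Opt'_f$. The two probabilities of $E$ differ by at most $\eta/2+K\cdot\eta/(2K)=\eta$. This proves Equation (2).

The bound $\delta+\eta$ follows because $g\circ f\in F$ and $x^*(g\circ f)=x^*(f)$. Finally, the answers of Step 2 always have the ranking of the true values. By interpolation, a run of positive probability for $Opt'$ on $f$ therefore has positive probability for $Opt$ on some $g\circ f$. This settles the case $\delta=0$. □

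**Remark.** *When $Opt$ is deterministic and $\delta=0$, fixing the outcome of $h$ recovers Theorem 1 of [5].*

**Corollary: expected running time.** *Let $F$ be stable. Attach to each $f\in F$ a target set in $D$, unchanged when $f$ is composed with an element of $G^\infty$, and let $T$ be the first step at which the target is visited. Then $\inf_{Opt}\sup_{f\in F}\mathbb E\,T$ is the same over all discrete algorithms and over the comparison-based ones among them.*

**Proof.** Suppose that $Opt$ has $\mathbb E\,T\le t<\infty$ on $F$. Apply Theorem 1 with $N>t+1$ and $\eta=N^{-2}$. On every $f\in F$, the algorithm $Opt'$ satisfies
$$\mathbb E\min(T,N)\le t+1/N,\qquad P(T\le N)\ge1-t/N-1/N^2.$$
Restart it independently every $N$ steps. The expected hitting time becomes $\mathbb E\min(T,N)/P(T\le N)$, and the resulting bound tends to $t$ as $N\to\infty$. □

For $D=\{0,1\}^d$, this gives a positive answer to the question of [2]. That case can also be derived from the methods of [3, 7]; the new content is that $D$ may be infinite.

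## 3 Robustness results for arbitrary randomized algorithms

The proof above lists the possible draws, so it does not apply to Gaussian mutations, for example. We now allow any seed. From here on, $(D,\rho)$ is a separable metric space, and algorithms are jointly measurable in the seed and the answers. No continuity is required of them.

### 3.1 Optimality for distributions of fitness functions

**Notations.** A *prior* is a jointly measurable function $f(x,w)$ together with a law for the parameter $w$, which is independent of the seed. Given a nondecreasing map $\varphi:\mathbb R\to[0,1]$, put
$$\Delta(x,x')=\big|\varphi(f(x,w))-\varphi(f(x',w))\big|.$$
A family of priors is *regular* if a map $\varphi$ can be chosen for each prior so that the following holds. For all $r,\alpha>0$ there is $r'>0$ such that, for every prior in the family and all $x,x'\in D$,

- **(R1)** if $\rho(x,x')<r'$, then $P(\Delta(x,x')\ge r)\le\alpha$;
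- **(R2)** if $\rho(x,x')\ge r$, then $P\big(f(x,w)\ne f(x',w)\text{ and }\Delta(x,x')<r'\big)\le\alpha$.

Thus close points probably have close values, and distant points probably have equal or well separated values. No rate is required.

**Theorem 2: Optimality of comparisons for regular priors.** *Consider a regular family of priors, any algorithm $Opt$, an integer $N\ge1$ and $\eta\in(0,1)$. There is a comparison-based algorithm $Opt'$ with the following property. For every prior in the family, there is a random $g\in G^\infty$, independent of the pair $(w,\omega)$, such that*
$$d_{TV}\Big(\big(w,Opt'_{f(\cdot,w)}\big),\;\big(w,Opt_{g\circ f(\cdot,w)}\big)\Big)\le\eta. \tag{4}$$

**Interpretation.** The map $g$ will be a sum of random staircases on finer and finer grids, with heights given by rulers. One staircase would not suffice, because an algorithm could estimate its resolution from the answers and then work below it. By the Lemma, each staircase reveals little more than the ranking and which values share a cell of its grid. Regularity lets $Opt'$ guess the shared cells from the distances between the visited points.

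**Proof.** Put $\beta=\eta/6$ and $Q=N^23^{N^2}$. For each *level* $j\ge1$, put
$$\alpha_j=\beta2^{-j}/(3Q),\qquad L_j=\lceil1/\alpha_j\rceil.$$
Start from $r_{j,0}=2^{-j}$ and apply (R2) and (R1) alternately. For $l=1,\dots,L_j$, this gives $\delta_{j,l}>0$ and $r_{j,l}\in(0,r_{j,l-1})$ such that, for every prior in the family,
$$\rho(x,x')\ge r_{j,l-1}\ \Rightarrow\ P\big(f(x,w)\neq f(x',w),\ \Delta(x,x')<\delta_{j,l}\big)\le\alpha_j, \tag{5}$$
$$\rho(x,x')<r_{j,l}\ \Rightarrow\ P\big(\Delta(x,x')\ge\alpha_j\delta_{j,l}\big)\le\alpha_j. \tag{6}$$

Choose an integer $M_j\ge\max(2^N,\,2+1/\min_l\delta_{j,l})$. Let $h_j$ be the blurred ruler of the Lemma for $M=M_j$, $n=N$ and $\alpha=\beta2^{-j}$. Its values are bounded by a constant $H_j\ge1$. Put $\theta_1=1$ and $\theta_{j+1}=\beta\theta_j/(2NH_{j+1})$. Since $\theta_{j+1}\le\theta_j/2$, we have
$$\sum_{j>J}\theta_jH_j\le\beta\theta_J/N\qquad\text{for every }J\ge1. \tag{7}$$

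In this proof, marks are computed for lists of length $N$. If an $n\times n$ sign array $\sigma$ is a ranking, let $a(\sigma)$ be the $n$-th mark of a list whose first $n$ terms have that ranking. Otherwise let $a(\sigma)=1$. We write $z_n=f(x_n,w)$.

> **Algorithm 1.** The algorithm $Opt'$.
>
> 1. Draw independently the seed $\omega$ of $Opt$ and, for every $j\ge1$, the ruler $h_j$ and a uniform index $l_j\in[L_j]$.
> 2. For $n=1,\dots,N$:
>    - Compute $(x_n,x'_n)=Opt(\omega,y_1,\dots,y_{n-1})$, visit $x_n$ and suggest $x'_n$.
>    - For all $j$ and all $i,k\le n$, let $\sigma^j_{ik}=0$ if $\rho(x_i,x_k)<r_{j,l_j}$, and $\sigma^j_{ik}=\mathrm{sign}(z_i-z_k)$ otherwise.
>    - Set $y_n=\sum_{j\ge1}\theta_j\,h_j\big(a((\sigma^j_{ik})_{i,k\le n})\big)$.

This algorithm is comparison-based, and it is the same for all priors in the family.

Now fix a prior and its map $\varphi$. Draw shifts $S_j$ uniformly in $[0,1)$, independently of each other and of everything else. Define the *cell* of $z\in\mathbb R$ at level $j$ by
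$$c_j(z)=1+\big\lfloor S_j+\varphi(z)/\delta_{j,l_j}\big\rfloor\in[M_j].$$
The map $c_j$ is nondecreasing. Let $a^j_1,a^j_2,\dots$ be the marks of the list $c_j(z_1),c_j(z_2),\dots$

We change the answers given to $Opt$ four times. The *cost* of a change is the total variation distance between the laws of $(w,\text{run})$ before and after it.

*Step 1: We replace the guesses by the true cells, at cost at most $\beta$.* The new answers are
$$y_n=\sum_{j\ge1}\theta_j\,h_j(a^j_n). \tag{8}$$
Call the guess $\sigma^j_{ik}$ *wrong* if it differs from $\mathrm{sign}(c_j(z_i)-c_j(z_k))$. If no guess is wrong along the run of $Opt'$, then by induction this run coincides with the run under Equation (8). It suffices to show that a wrong guess occurs at level $j$ with probability at most $\beta2^{-j}$.

Call a pair of points *critical* if its distance lies in $[r_{j,l_j},r_{j,l_j-1})$. Condition on all the random variables except $l_j$. The run of $Opt'$ depends on $l_j$ only through the $N\times N$ array $\sigma^j$. It is therefore one of at most $3^{N^2}$ runs that do not depend on $l_j$. These runs involve at most $Q$ distances, and each distance is critical for at most one value of $l_j$. A critical pair is thus visited with probability at most $Q/L_j\le Q\alpha_j$.

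Next, condition on the whole seed of $Opt'$, which is independent of $(w,S_j)$. The run is determined by the ranking of $z_1,\dots,z_N$, so at most $Q$ pairs of points can occur. Fix one of them that is not critical.

- Suppose its distance is at least $r_{j,l_j-1}$. The guess can be wrong only if two different values share a cell, which implies $\Delta<\delta_{j,l_j}$. By Equation (5), this has probability at most $\alpha_j$.
- Suppose its distance is less than $r_{j,l_j}$. The guess is wrong only if the two cells differ. Given $w$, this has probability at most $\Delta/\delta_{j,l_j}$ over the shift $S_j$. By Equation (6), its total probability is at most $2\alpha_j$.

A wrong guess at level $j$ therefore has probability at most $3Q\alpha_j=\beta2^{-j}$.

*Step 2: We keep finitely many levels, at cost at most $3\beta$.* A run contains finitely many points. We can therefore choose $J$ such that $Opt'$ visits two distinct points at distance less than $2^{-J}$ with probability at most $\beta$. Put $\tau=\beta\theta_J/N$. The new answers are
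$$y_n=\tau\psi(z_n)+\sum_{j\le J}\theta_j\,h_j(a^j_n). \tag{9}$$

A *collision* is a pair of steps with $z_i\ne z_k$ and $c_J(z_i)=c_J(z_k)$. If no guess of $Opt'$ is wrong, a collision forces $0<\rho(x_i,x_k)<r_{J,l_J}<2^{-J}$. By Step 1, the run under Equation (8) has a collision with probability at most $2\beta$.

Condition on everything except the blurring variables $U_m$ of $h_J$, and draw each of them when it is first used. We couple the runs under Equations (8) and (9) step by step. Suppose that their first $n-1$ answers agree. Then $x_n$, $z_n$ and all the marks $a^j_n$ agree. Unless there is a collision, one of two cases holds.

- The value $z_n$ equals an earlier $z_k$. Then $a^j_n=a^j_k$ for all $j$, and both runs receive $y_k$ again.
- The cell $c_J(z_n)$ is new. Then the mark $a^J_n$ is new, and its blurring variable has not been used. In each run, the answer is uniform on an interval of length $\theta_J$. By Equation (7), the two intervals differ by a shift of at most $\tau$. The answers can be made equal with probability at least $1-\beta/N$.

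The coupling fails with probability at most $2\beta+N\cdot\beta/N=3\beta$.

*Step 3: We replace the marks by the cells, at cost at most $\beta$.* For $j=1,\dots,J$ in turn, replace $h_j(a^j_n)$ by $h_j(c_j(z_n))$ in Equation (9).

To bound the cost at level $j$, condition on everything except $h_j$. Let $e_n$ be the number read on $h_j$ at step $n$. Before and after the replacement, $y_n$ equals $\theta_je_n$ plus one and the same function of $z_1,\dots,z_n$. By induction, $z_n$ is the same measurable function of $e_1,\dots,e_{n-1}$ in both cases.

Thus $e\mapsto(a^j_n)_{n\le N}$ and $e\mapsto(c_j(z_n))_{n\le N}$ are reading rules. They are similar, because marks preserve rankings. The run is the same function of the reading in both cases, so the Lemma bounds the cost by $\beta2^{-j}$.

After the $J$ replacements, the answers are $y_n=g_0(z_n)$, where
$$g_0=\tau\psi+\sum_{j\le J}\theta_j\,h_j\circ c_j.$$
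This map is strictly increasing and independent of $(w,\omega)$.

*Step 4: We smooth $g_0$, at cost at most $\beta$.* Each $h_j\circ c_j$ is a constant plus a finite positive combination of indicators of half-lines. Let $\chi$ be a smooth nondecreasing map, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For $\xi>0$, replace the indicator of $(t,\infty)$ by $\chi((z-t)/\xi)$, and that of $[t,\infty)$ by $\chi(1+(z-t)/\xi)$. The resulting map $g_\xi$ is smooth, with derivative at least $\tau\psi'>0$.

For each $z$, we have $g_\xi(z)=g_0(z)$ for all small enough $\xi$. A run involves only $N$ values, so almost surely the runs under $g_\xi$ and $g_0$ coincide for all small enough $\xi$. Fix $\xi$ such that they differ with probability at most $\beta$, and put $g=g_\xi$.

The four costs add up to at most $6\beta=\eta$. □

**Corollary: continuous random functions.** *Let $D$ be compact. Suppose that $f(\cdot,w)$ is continuous for every $w$, and that $P(f(x,w)=f(x',w))=0$ whenever $x\ne x'$. Then, for every $N$ and every bounded measurable loss $\ell$,*
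$$\inf_{Opt}\ \sup_{g\in G^\infty}\ \mathbb E\,\ell\big(w,Opt_{g\circ f(\cdot,w)}\big)=\inf_{Opt'}\ \mathbb E\,\ell\big(w,Opt'_{f(\cdot,w)}\big), \tag{10}$$
*where $Opt$ ranges over all randomized algorithms and $Opt'$ over deterministic comparison-based ones.*

**Proof.** Take $\varphi=\psi$. The modulus of continuity of $\psi\circ f(\cdot,w)$ tends to $0$ for every $w$, hence in probability. This gives (R1).

If (R2) failed, there would be $r,\alpha>0$ and pairs $(u_n,v_n)$ with $\rho(u_n,v_n)\ge r$ and $P(\Delta(u_n,v_n)<1/n)>\alpha$. Pass to a subsequence converging to $(u,v)$; then $u\ne v$. With probability at least $\alpha$, infinitely many of the events $\Delta(u_n,v_n)<1/n$ occur along this subsequence. In that case $f(u,w)=f(v,w)$ by continuity, a contradiction.

So Theorem 2 applies. Bound the average over $g$ by the supremum, fix a seed of $Opt'$ that does at least as well as the average, and let $\eta\to0$. This shows that the right side of Equation (10) is at most the left side. The reverse inequality holds because $g$ has no effect on a comparison-based algorithm. □

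**Interpretation.** The corollary covers, for example, every continuous Gaussian process on a compact domain with nondegenerate increments. Theorem 2 of [5] concerns one greedy step, with the supremum over $g$ inside the expectation, so that $g$ may depend on $w$. Equation (10) concerns the whole run, and one smooth $g$ must serve for all $w$. It therefore adds to [5] even for deterministic algorithms.

For instance, let $f(x,w)=\|x-w\|^2$ on the unit ball of $\mathbb R^d$, with $w$ uniform in that ball. As in the counting argument of [12], a deterministic comparison-based algorithm has at most $N^N$ possible suggestions $x'_N$. Hence, for every randomized algorithm and all $N,\epsilon,\eta$, there is a single $g\in G^\infty$ under which $P(\|x'_N-w\|\le\epsilon)\le N^N\epsilon^d+\eta$.

### 3.2 Optimality in the worst case on a convex domain

We return to a fixed unknown function. The algorithm can create a regular prior for itself by a small random change of coordinates.

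**Notations.** Let $D\subset\mathbb R^d$ be compact and convex, with nonempty interior. A *zoom* is a map $Tx=\lambda Rx+b$ such that $0<\lambda\le1$, $R$ is a rotation, and $T(D)\subset D$. Put $|T|=\sup_{x\in D}\|Tx-x\|$.

**Theorem 3: Optimality of comparisons in the worst case.** *Let $F$ be a stable set of Borel functions on $D$, each with a unique minimizer. Assume that:*

*a) $f\circ T\in F$ for every $f\in F$ and every zoom $T$;*

*b) $\|x^*(f\circ T)-x^*(f)\|\to0$ as $|T|\to0$, uniformly in $f\in F$;*

*c) $\mathrm{vol}(S\,\triangle\,(S+v))\to0$ as $v\to0$, uniformly over the sublevel sets $S=\{x\in D: f(x)<t\}$, $f\in F$, $t\in\mathbb R$.*

*Then, for every algorithm $Opt$, every $N$ and every $\eta\in(0,1)$, there is a comparison-based algorithm $Opt'$ such that, for all $n\le N$ and all nondecreasing $\ell:\mathbb R\to[0,1]$,*
$$\sup_{f\in F}\mathbb E\,\ell\big(\|(Opt'_f)_n-x^*(f)\|-\eta\big)\le\sup_{f\in F}\mathbb E\,\ell\big(\|(Opt_f)_n-x^*(f)\|\big)+\eta. \tag{11}$$
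*In particular, Equation (1) passes from $Opt$ to $Opt'$ with the same $N$ and with $(\epsilon+\eta,\delta+\eta)$. Moreover, for every $N$, the minimax error*
$$\inf_{Opt}\ \sup_{f\in F}\ \mathbb E\,\|(Opt_f)_N-x^*(f)\|^2$$
*is exactly the same over all randomized algorithms and over the comparison-based ones.*

**Proof.**

*Step 1: We define a random zoom.* Translate the domain so that it contains the ball of radius $a>0$ centered at $0$, and let $\Lambda$ be its diameter. For $s\in(0,1/4)$, draw independently:

- $\lambda$, uniform in $[1-2s,1-s]$;
- $R$, from the Haar measure on rotations conditioned on $\Lambda\|R-I\|\le sa/2$;
- $b$, uniform in the ball of radius $sa/2$ centered at $0$.

For $x\in D$, we have $\lambda x\in(1-s)D$ and $\|Tx-\lambda x\|\le sa$. Hence $Tx\in(1-s)D+sD=D$, and $|T|\le s(2\Lambda+a)$. By (b), we can fix $s$ so small that always
$$\|x^*(f\circ T)-x^*(f)\|\le\eta\qquad\text{for all }f\in F. \tag{12}$$

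There is a constant $C$ with two properties. First, given $(\lambda,R)$, the point $Tx$ has a density at most $C$, because of $b$. Second, for every unit vector $e$, the vector $\lambda Re$ has a density at most $C$. The latter follows in polar coordinates: $Re$ has a bounded density on the sphere, uniformly in $e$, and $\lambda$ has a bounded density on $[1/2,1]$.

Since $Tx'-Tx=\lambda R(x'-x)$, the pair $(Tx,Tx')$ has a density at most $C^2\|x-x'\|^{-d}$ on $D^2$ whenever $x\ne x'$.

*Step 2: We show that the priors $f\circ T$, $f\in F$, form a regular family.* Here the parameter is $w=T$. Let $X,X'$ be independent and uniform in $D$, and put $\varphi(t)=P(f(X)\le t)$.

For $p\in D$, we have $1-\varphi(f(p))=P(f(p)<f(X))$. As a function of $p$, this is an average of indicators of sublevel sets of $f$. Conditioning on $(\lambda,R)$, we obtain
$$\mathbb E\,\Delta(x,x')\le\sup_SP\big(\mathbf 1_S(Tx)\ne\mathbf 1_S(Tx')\big)\le C\sup_S\ \sup_{\|v\|\le\|x-x'\|}\mathrm{vol}(S\,\triangle\,(S+v)).$$
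Assumption (c) and Markov's inequality give (R1).

For each $t$, the set $\{t'>t:\varphi(t')<\varphi(t)+r'\}$ is empty or an interval with left endpoint $t$. Its probability under the law of $f(X')$ is at most $r'$. Apply this with $t=f(X)$, then exchange $X$ and $X'$. We get
$$P\big(f(X)\ne f(X'),\ |\varphi(f(X))-\varphi(f(X'))|<r'\big)\le2r'.$$
By Step 1, the probability in (R2) is at most $2C^2\,\mathrm{vol}(D)^2\,r^{-d}\,r'$. This gives (R2).

*Step 3: Conclusion.* Let $Opt''$ be the algorithm that Theorem 2 provides for this family. The algorithm $Opt'$ draws $T$ and runs $Opt''$ on $f\circ T$. When $Opt''$ produces $(x_n,x'_n)$, it visits $Tx_n$ and suggests $x'_n$.

Fix $f\in F$. By Equation (4),
$$\mathbb E\,\ell\big(\|(Opt'_f)_n-x^*(f)\|-\eta\big)\le\mathbb E\,\ell\big(\|(Opt_{g\circ f\circ T})_n-x^*(f)\|-\eta\big)+\eta.$$
The function $g\circ f\circ T$ belongs to $F$ and is independent of the seed of $Opt$. By Equation (12), its minimizer is within $\eta$ of $x^*(f)$. This proves Equation (11).

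For the statement on Equation (1), let $\ell$ be the indicator of $(\epsilon,\infty)$. For the minimax error, take $\ell(t)=\min(1,t_+^2/\Lambda^2)$, where $t_+=\max(t,0)$. Use $t^2\le(t-\eta)_+^2+2\eta\Lambda$ on $[0,\Lambda]$, and let $\eta\to0$. □

**Corollary: smooth strongly convex functions.** *Let $D$ be the unit ball and $\kappa\ge1$. Let $F$ consist of the restrictions to $D$ of the functions $g\circ f$, where $g\in G^\infty$ and, for some $c>0$, $f:\mathbb R^d\to\mathbb R$ is $c$-strongly convex with a $\kappa c$-Lipschitz gradient. Then the conclusions of Theorem 3 hold. They also hold if $f$ is required to be quadratic, or if $g$ ranges over $G$.*

**Proof.** A zoom multiplies both constants by $\lambda^2$, which gives (a). Sublevel sets are convex, so a line parallel to $v$ meets $S\,\triangle\,(S+v)$ in length at most $2\|v\|$. This gives (c).

For (b), we may ignore $g$ and take $c=1$. Write $x^*=x^*(f)$ and $\Gamma=\|\nabla f(x^*)\|$. Either $\Gamma=0$, or $\|x^*\|=1$ and $\nabla f(x^*)=-\Gamma x^*$. In both cases,
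$$\langle\nabla f(x^*),x-x^*\rangle\ge\tfrac\Gamma2\|x-x^*\|^2\qquad\text{for all }x\in D.$$
Put $s=|T|$, and let $u=Tx^*(f\circ T)$ be the minimizer of $f$ on $T(D)$. Strong convexity and smoothness give
$$\tfrac{1+\Gamma}2\|u-x^*\|^2\le f(u)-f(x^*)\le f(Tx^*)-f(x^*)\le\Gamma s+\tfrac\kappa2s^2.$$
Hence $\|x^*(f\circ T)-x^*\|\le s+\sqrt{2s+\kappa s^2}$. □

## 4 How fitness values can outperform comparisons

Theorem 1 restricts the randomness, and Theorem 3 restricts the set of functions. We now show that the two restrictions cannot both be dropped. An increment of $g$ at a random place can reveal a bound on an unknown small scale, whatever $g$ is. A related effect is known in distributed computing, where numerical identifiers can reveal a bound on the size of a network [4].

**Theorem 4: No unconditional extension.** *Let $K\ge2$ be an integer and $\delta\in(0,1/2)$. There is a set $F$ of functions on $D=[0,K+4]$, closed under composition with $G$ and each with a unique minimizer, such that:*

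*a) some randomized algorithm, after $K+2$ evaluations, suggests a point within $\delta$ of $x^*(f)$ with probability at least $1-\delta$, for every $f\in F$;*

*b) for every randomized comparison-based algorithm $Opt'$ and every $N$,*
$$\inf_{f\in F}P\big(|(Opt'_f)_N-x^*(f)|<1/2\big)\le1/K.$$

**Proof.** For $t\in(0,\delta]$ and $s\in[K]$, let $W_{t,s}=(3+s,\,3+s+t)$. Define a continuous piecewise affine function $f_{t,s}$ as follows:

- $f_{t,s}(x)=x$ on $[0,1]$, and $f_{t,s}(x)=x-2+t^2$ on $[2,3]$;
- $f_{t,s}=0$ on $[4,K+4]\setminus W_{t,s}$;
- $f_{t,s}=-1$ at the midpoint of $W_{t,s}$, and $f_{t,s}$ is affine on each half of $W_{t,s}$;
- $f_{t,s}$ is affine on $[1,2]$ and on $[3,4]$.

Its unique minimizer is the midpoint of $W_{t,s}$. Let $F$ be the set of all $g\circ f_{t,s}$ with $g\in G$.

*Step 1: We prove (a).* The algorithm draws $U$ uniformly in $[0,1]$, visits $U$ and $U+2$, and computes $\gamma=\psi(y_2)-\psi(y_1)$. On $g\circ f_{t,s}$, with $q=\psi\circ g$, this is $\gamma=q(U+t^2)-q(U)\in(0,1)$. Since $0<q<1$,
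$$\mathbb E\,\gamma=\int_1^{1+t^2}q-\int_0^{t^2}q\le t^2.$$
By Markov's inequality, $\gamma<t$ with probability at least $1-t\ge1-\delta$.

The algorithm then visits the $K$ points $3+s'+\gamma$, $s'\in[K]$, and suggests the best of them. If $\gamma<t$, the point with $s'=s$ lies in $W_{t,s}$ and is strictly better than the others. It is within $t\le\delta$ of the minimizer.

*Step 2: We prove (b).* For a fixed seed, there are finitely many rankings, so the points that $Opt'$ can visit in $N$ steps form a finite set. Let $E_t$ be the event that this set meets $\bigcup_sW_{t,s}$. This union decreases to the empty set as $t\to0$, so $P(E_t)\to0$.

Outside $E_t$, the runs on $f_{t,1},\dots,f_{t,K}$ are identical. The minimizers of these functions are at mutual distance at least $1$, so the common suggestion is at distance less than $1/2$ from at most one of them. For some $s$, the success probability on $f_{t,s}$ is therefore at most $1/K+P(E_t)$. Let $t\to0$. □

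## 5 Discussion

### Discussion on lower bounds

Theorems 1 to 3 preserve the number of evaluations. In their settings, a lower bound for randomized algorithms that see the full ranking of the visited points transfers to algorithms that see transformed fitness values, with its constants intact up to the arbitrarily small $\eta$. Smooth transformations with positive derivative suffice for this.

### Discussion on the hypotheses

By Theorem 1, every discrete algorithm is also subject to the bound of Theorem 4(b). On that problem, one uniform real number achieves what no bounded number of random bits can achieve with any finite budget. The set in Theorem 4 satisfies assumption (c) of Theorem 3, since its sublevel sets are unions of a bounded number of intervals, but it is not closed under zooms. We do not claim that the assumptions of Theorem 3 are the weakest possible.

## 6 Conclusions

The robust optimality of comparison-based algorithms extends to randomized algorithms on infinite domains. It holds on every stable set when the randomness is discrete, and for arbitrary randomness when the problem is regular. Without either hypothesis, it can fail for every finite budget.

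The results have two limitations. The algorithm $Opt'$ depends on $N$ and $\eta$, so we obtain no randomized analogue of the corollary of [5] on asymptotic convergence rates. The rulers also involve numbers of tower size [8], so the theorems concern the number of evaluations and give no practical bound on computation time.
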